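# Limits of Spectral Methods in Mixed Generalized Linear Models with Covariate-Dependent Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sample of a mixed generalized linear model is produced by one of $\ell$ signals, selected by a hidden label. If the labels are independent of the covariates and equally likely, spectral methods weakly recover the signals of noiseless linear regression and phase retrieval once the ratio $n/d$ of sample size to dimension exceeds $\ell^2/2$. We determine the price of dropping independence. The covariates remain Gaussian, the signals are orthonormal, and the label probabilities may depend on the projections of the covariate onto the signals. For these two noiseless links, the worst-case spectral threshold is $\exp(\ell^2/2+(\ell/2)\log\ell+O(\ell))$, although exhaustive search finds a signal whenever $n>\ell d$. If the label probabilities stay within a fixed factor $1\pm\varepsilon$ of $1/\ell$, the worst-case threshold is $\exp((m_\varepsilon+o(1))\sqrt{\ell/2})$ for an explicit $m_\varepsilon>0$. The lower bounds hold for every link, and for even links they extend to polynomial tests of degree linear in $d$. When $\ell\le d^\beta$ grows with $d$, for a fixed $\beta<1$, low-degree tests need superpolynomially many samples in the worst case once $\varepsilon\sqrt\ell$ exceeds every power of $\log d$. For the noiseless links and $\varepsilon\le1/2$, a polynomial-time test exists when $\varepsilon\sqrt\ell$ is polylogarithmic.

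**Keywords.** Spectral estimator, mixed regression, mixture of experts, weak recovery, moment matching, low-degree polynomials.

**MSC codes.** 62J12, 62H30, 68Q17.

## 1 Introduction

A mixed generalized linear model (GLM) produces $n$ responses from $\ell$ unknown signals $x_1^*,\dots,x_\ell^*\in\mathbb R^d$:
$$y_i=q\big(\langle a_i,x^*_{\upsilon_i}\rangle,\xi_i\big),\qquad i\in[n].\tag{1.1}$$
The statistician knows the link $q$ and the covariates $a_i$, but sees neither the noise $\xi_i$ nor the labels $\upsilon_i\in[\ell]$. A spectral estimator picks a preprocessing function $\mathcal T$ and returns the leading eigenvectors of
$$D=\frac1n\sum_{i=1}^n\mathcal T(y_i)\,a_ia_i^\top.\tag{1.2}$$

Zhang, Mondelli and Venkataramanan [1] computed the limiting performance of this estimator for Gaussian covariates as $n/d\to\delta$. They treated two signals and outlined the extension to any fixed number. For noiseless linear regression and phase retrieval, their optimal $\mathcal T$ detects a signal of weight $\alpha$ once $\delta>1/(2\alpha^2)$. Weights $1/\ell$ thus correspond to the threshold $\ell^2/2$.

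Their proof splits $D$ by label into asymptotically free matrices, and this requires the labels to be independent of the covariates. In mixtures of experts [2] and in self-selection models [3], however, the covariate influences the label. We therefore ask:

> *How large can the spectral threshold be when the labels depend on the covariates?*
>
> *How much dependence can efficient methods tolerate?*

### 1.1 Main contributions

We keep the Gaussian design and take orthonormal signals. The law of $\upsilon_i$ is now a function of $(\langle a_i,x_j^*\rangle)_{j\le\ell}$, which we call the *gate*. A gate is *$\varepsilon$-uniform* if all its probabilities lie between $(1-\varepsilon)/\ell$ and $(1+\varepsilon)/\ell$.

- **Arbitrary gates.** For noiseless linear regression and phase retrieval, the worst-case spectral threshold is $\exp(\ell^2/2+(\ell/2)\log\ell+O(\ell))$ (Theorem 3.1). The example behind the lower bound differs from the independent model in an expected fraction $O(\ell^{-1/2}\log\ell)$ of the labels. In contrast, $\ell d+1$ samples always determine a signal exactly (Proposition 3.3).

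- **Nearly uniform gates.** For the same links and fixed $\varepsilon\in(0,1)$, the worst-case threshold over $\varepsilon$-uniform gates is $\exp((m_\varepsilon+o(1))\sqrt{\ell/2})$ (Theorem 3.2). The lower bounds of both theorems hold for every link. For even links they also hold for polynomial tests of degree proportional to $d$.

- **Two signals.** An explicit gate gives each of two signals more than a quarter of the samples, yet makes one of them invisible to every spectral estimator at every $\delta$ (Proposition 3.4).

- **Many signals.** Let $\ell\le d^\beta$ with $\beta<1$, let $\varepsilon\le1/2$, and put $K=\log(1+\varepsilon^2\ell)/\log\log d$. If $K\to\infty$, some $\varepsilon$-uniform gate forces low-degree tests to use $d^{\Omega(K)}$ samples, whatever the link. For the noiseless links, $d^{O(K+1)}$ samples and time suffice (Theorem 3.5). For arbitrary gates and $\ell\to\infty$, the lower bound becomes $\min\{e^{c\ell},d^{c\sqrt\ell}\}$ (Theorem 3.6).

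**Proof techniques.** We construct gates under which the response says nothing about the low-order moments of the covariate, unless the response is very large. The difficulty is that a gate can only choose among the $\ell$ projections that the covariate offers. We move probability between pairs of labels and use the other $\ell-2$ projections to steer the move. A symmetric polynomial of low degree barely depends on any two of its variables. This makes the procedure a contraction, so it yields exact cancellation.

### 1.2 Related work

Precise asymptotics for (1.2) originate with Lu and Li [4] and Mondelli and Montanari [5]. Kovačević, Zhang and Mondelli [6] extended them to multi-index models, and Troiani et al. [7] derived the thresholds of approximate message passing in that setting. A gated mixture is a multi-index model, so these papers give the threshold of any *given* gate, and we use [6] for this purpose. Our contribution is to solve the extremal problem over gates.

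With independent labels, mixed linear regression is tractable even for many signals. Diakonikolas and Kane [8] learn the joint law in polynomial time at constant noise level. Cao, Qi and Wang [9] remove the restriction on the noise, and without noise they recover all signals in time polynomial in $d$, $\ell$ and the inverse of the smallest weight. Theorem 3.5 is evidence that such recovery guarantees cannot survive a relative change of $\ell^{-0.49}$ in the label probabilities when, say, $\ell=\sqrt d$. Algorithms are also known for particular gates, such as softmax gates orthogonal to the signals [10] and selection of the largest response [3, 11]. The statistical-computational gap of [12] has a different source, namely sparsity. We know of no earlier result on how the worst-case threshold over gates grows with $\ell$.

Several of our tools come from elsewhere. Retaining only the large responses is the idea behind the filtered PCA of Chen, Klivans and Meka [13]. Hardness via moment matching goes back to [14], and $L^1$ duality was used to match moments in [15, 16]. The closest lower bound is the statistical query bound for list-decodable regression [17]. There the inliers have Gaussian covariates and the outliers are unconstrained, whereas here every sample obeys (1.1) and only the labels are manipulated. Our low-degree calculations follow the usual pattern [18, 19, 20].

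## 2 Preliminaries

We write $G$ for a standard Gaussian variable and $\tau(t)=\mathbb P(|G|>t)$. Thus $\tau(t)\le e^{-t^2/2}$, and $\tau(t)\asymp t^{-1}e^{-t^2/2}$ for $t\ge1$. The orthonormal Hermite polynomials are $h_r$. The Hermite tensors $H_r$ are the symmetric tensors with $\langle H_r(a),x^{\otimes r}\rangle=h_r(\langle a,x\rangle)$ for unit $x$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_2$ the norms of random variables. Constants $c,C>0$ are absolute unless stated otherwise.

**Model.** A gate is a measurable map $\pi$ from $\mathbb R^\ell$ to the probability vectors on $[\ell]$. We assume the following.

- **(A1)** The matrix $X=[x_1^*,\dots,x_\ell^*]$ is uniform among $d\times\ell$ matrices with orthonormal columns.
- **(A2)** Given $X$, the samples are i.i.d. and follow (1.1). Here $a_i\sim\mathcal N(0,I_d)$, the label $\upsilon_i$ is drawn from $\pi(X^\top a_i)$, and $\xi_i$ is independent of everything else.
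- **(A3)** The number $\ell$, the gate and the link are fixed, while $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$.

We drop (A3) in Section 3.3. For a generic sample we write
$$g=X^\top a\sim\mathcal N(0,I_\ell),\qquad V=g_\upsilon,\qquad Y=q(V,\xi),\qquad S=\|g\|^2-\ell.$$
The *noiseless links* are $Y=V$ and $Y=|V|$. A link is *even* if the law of $q(v,\xi)$ depends only on $|v|$.

A gate is *symmetric* if permuting the coordinates of $g$ permutes those of $\pi(g)$ in the same way. Every label then has marginal probability $1/\ell$. A gate is *even* if it depends only on $|g_1|,\dots,|g_\ell|$.

**Spectral estimator.** We allow any bounded measurable $\mathcal T$ with $\mathbb P(\mathcal T(Y)>0)>0$. Let $v_1(D),v_2(D),\dots$ be unit eigenvectors of (1.2), ordered by decreasing eigenvalue. The estimator achieves *weak recovery* if $\|X^\top v_1(D)\|$ exceeds a positive constant with probability tending to one. It *fails* if $\|X^\top v_i(D)\|\to0$ in probability for all $i\le\ell$. The threshold $\delta^{\rm spec}(\pi,q)$ is the infimum of those $\delta$ at which some $\mathcal T$ does not fail.

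**Low-degree tests.** Let $A$ be the matrix with rows $a_i^\top$, and let $\mathbb P$ be the law of $(A,y)$. Under the null law $\mathbb Q$, the marginals of $A$ and $y$ are unchanged but the two are independent. Define
$$\mathsf{Adv}_L=\sup_f\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}},$$
where $f$ is a polynomial of degree at most $L$ in $A$ whose coefficients are arbitrary square-integrable functions of $y$. If $\mathsf{Adv}_L=O(1)$, the two means of any such $f$ differ by a bounded number of null standard deviations. If $\mathsf{Adv}_L\to1$, this number tends to zero. Such bounds are standard evidence of computational hardness [18], but they are not lower bounds against all algorithms.

## 3 Main results

Under (A1)–(A3), we say that a gate *hides the signals below* $\delta_0$ if the following hold for every $\delta<\delta_0$:

- for every link, every spectral estimator fails;
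- for every even link, $\mathsf{Adv}_{c'd}=O(1)$ for some $c'>0$ that does not depend on $d$.

The estimators and tests in our lower bounds may depend on the gate. Those in our upper bounds do not.

### 3.1 Worst-case spectral thresholds

**Theorem 3.1 (Arbitrary gates).** *Let (A1)–(A3) hold.*

*(i) For every $\ell\ge2$, every gate and both noiseless links, $\mathcal T(y)=\mathbf 1\{y^2>\ell+1\}$ achieves weak recovery whenever*
$$\delta>9\ell^2\,\tau(\sqrt{\ell+1})^{-\ell}.$$

*(ii) For every sufficiently large $\ell$, there is a symmetric even gate that hides the signals below*
$$c\,\ell^{-2}\,\tau(\sqrt{\ell-3})^{-\ell}.$$
*This gate satisfies $\mathbb E\sum_j|\pi_j(g)-1/\ell|=O(\ell^{-1/2}\log\ell)$.*

*Consequently, for both noiseless links,*
$$\sup_\pi\delta^{\rm spec}(\pi,q)=\exp\Big(\frac{\ell^2}2+\frac\ell2\log\ell+O(\ell)\Big).$$

For $\varepsilon\in(0,1)$, the function $m\mapsto m-\varepsilon\,\mathbb E|m+G|$ is negative at zero and has slope at least $1-\varepsilon$. Let $m_\varepsilon>0$ be its unique root. As $\varepsilon\to0$, we have $m_\varepsilon\sim\varepsilon\sqrt{2/\pi}$.

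**Theorem 3.2 (Nearly uniform gates).** *Let (A1)–(A3) hold. Fix $\varepsilon\in(0,1)$ and $\eta\in(0,m_\varepsilon)$, and let $\ell$ be sufficiently large.*

*(i) There is a function $\mathcal T$ that achieves weak recovery for every $\varepsilon$-uniform gate and both noiseless links whenever $\delta>\exp((m_\varepsilon+\eta)\sqrt{\ell/2})$.*

*(ii) There is a symmetric, even, $\varepsilon$-uniform gate that hides the signals below $\exp((m_\varepsilon-\eta)\sqrt{\ell/2})$.*

Both theorems are proved in Appendix C. For the noiseless links, the large thresholds are not caused by a lack of information.

**Proposition 3.3 (Exhaustive search).** *Let (A1)–(A2) hold with a noiseless link. Almost surely, any vector that fits $d+1$ of the samples exactly is one of the signals, up to sign for phase retrieval. Hence exhaustive search finds a signal under any gate if $n>\ell d$.*

*Proof.* Fix $d+1$ rows, numbered $1,\dots,d+1$, and vectors $z_i\in\{\pm x_1^*,\dots,\pm x_\ell^*\}$. Consider the system $\langle a_i,x\rangle=\langle a_i,z_i\rangle$. If all $z_i$ coincide, their common value is almost surely the only solution.

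Otherwise, say $z_1\ne z_2$. A solution can exist only if the matrix with rows $(a_i^\top,\langle a_i,z_i\rangle)$ is singular. Its determinant is a nonzero polynomial in the $a_i$: take $a_1=a_2=z_1-z_2$ and let $a_2,\dots,a_{d+1}$ be a basis. So almost surely there is no solution.

There are finitely many systems, so these conclusions hold for all labelings at once. If $n>\ell d$, some label occurs $d+1$ times. ∎

**Remark (Linear estimator).** Under a symmetric even gate, $\mathbb E[g\mid V]=(V/\ell)(1,\dots,1)^\top$. For linear regression, the linear estimator of [1] therefore remains correlated with $\sum_jx_j^*$. This is why the low-degree conclusions above require an even link. The gates of Section 3.3 also balance first moments, and their lower bounds cover all links.

### 3.2 Two signals

Theorem 3.1(i) guarantees correlation with some signal. With independent labels, both signals of [1] become visible for large $\delta$. That stronger conclusion is lost already for $\ell=2$.

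**Proposition 3.4 (An invisible signal).** *Let (A1)–(A3) hold with $\ell=2$. Put $U_j=g_j^2-1$ and*
$$\pi_2(g)=\min\{1,U_1/U_2\}\,\mathbf 1\{U_1U_2>0\},\qquad\pi_1=1-\pi_2.$$
*Each label has probability greater than $1/4$. For every link, every $\delta$ and every $\mathcal T$, we have $\langle v_i(D),x_2^*\rangle\to0$ in probability for $i=1,2$.*

The proof is in Appendix B.

### 3.3 A growing number of signals

We now let $\ell$, $\varepsilon$, the gate and $n$ depend on $d\to\infty$, and set
$$K=\frac{\log(1+\varepsilon^2\ell)}{\log\log d}.$$

**Theorem 3.5 (Tolerable dependence).** *Let (A1)–(A2) hold. Fix $\beta\in(0,1)$ and $\eta\in(0,1-\beta)$. Suppose that $\ell\le d^\beta$ and $\varepsilon\le1/2$.*

*(i) If $K\to\infty$, there is a symmetric $\varepsilon$-uniform gate such that, for every link,*
$$n\le d^{(1-\beta-\eta)K/2}\quad\Longrightarrow\quad\mathsf{Adv}_{d^\beta}\to1.$$

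*(ii) Let $n\ge d^{(1+\eta)K/2+5}$. There is an algorithm running in time polynomial in $n$ that, for every $\varepsilon$-uniform gate and both noiseless links, distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error probability. Under $\mathbb P$, it also returns a unit vector $\hat x$ with $\|X^\top\hat x\|\to1$ in probability.*

Polynomially many samples thus suffice for testing if $\varepsilon\sqrt\ell\le(\log d)^{O(1)}$. They do not suffice for low-degree tests if $\varepsilon\sqrt\ell=(\log d)^{\omega(1)}$. When $K\to\infty$ and $\ell=d^{o(1)}$, both $\beta$ and $\eta$ can be arbitrarily small, so the exponent $K/2$ is sharp to first order.

**Theorem 3.6 (Arbitrary gates, many signals).** *Let (A1)–(A2) hold and fix $\beta\in(0,1)$. There is $c=c(\beta)>0$ with the following property. If $\ell\to\infty$ and $\ell\le d^\beta$, there is a symmetric gate such that, for every link,*
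$$n\le\min\{e^{c\ell},d^{c\sqrt\ell}\}\quad\Longrightarrow\quad\mathsf{Adv}_{d^\beta}\to1.$$

Both theorems are proved in Appendix D.

**Remark (Testing and recovery).** For the noiseless links, exact recovery of one signal yields a test: check whether the output fits any of $\ell^2$ fresh samples. For noiseless phase retrieval in Section 3.1, weak recovery already yields a test. Given a unit vector $\hat x$, average $\mathbb E[S\mid Y]\,(\langle a,\hat x\rangle^2-1)$ over $\lceil\sqrt d\rceil$ fresh samples. Each term has bounded variance. Its mean is zero under $\mathbb Q$, and by (B.3) it is a multiple of $\|X^\top\hat x\|^2$ under $\mathbb P$. The multiple is positive, since otherwise Lemma B.3 would contradict Theorem 3.1(i).

## 4 Proof outline

**Origin of the exponents.** Under a symmetric even gate, the second moments of $g$ given $V$ are determined by $\mathbb E[S\mid V]$. With independent labels, conditioning on $V=v$ shifts the mean of $S$ by $v^2-1$, while $S$ fluctuates on the scale $\sqrt{2\ell}$. Reweighting by $1\pm\varepsilon$ cancels the shift as long as $v^2$ stays below about $m_\varepsilon\sqrt{2\ell}$. Larger responses occur with probability roughly $\exp(-m_\varepsilon\sqrt{\ell/2})$, which explains Theorem 3.2.

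An arbitrary gate can cancel the shift up to $v^2\approx\ell$, and no further because $\|g\|^2\ge v^2$. It can also avoid larger responses, unless all $\ell$ coordinates exceed $\sqrt\ell$ in absolute value. That event has probability $\tau(\sqrt\ell)^\ell$, which explains Theorem 3.1.

**Exact cancellation.** The different values of $v$ cannot be treated separately, because the label probabilities must sum to one at every $g$. Moreover, a residual error of inverse polynomial size in $\ell$ would leave a polynomial threshold. We therefore modify a gate through antisymmetric *exchanges* between two labels, which preserve the sum.

If polynomials did not depend on the two coordinates involved, $L^1$ duality would give an exchange that removes the imbalance in one step. For symmetric polynomials this dependence is weak (Lemma A.1). Each step then halves the imbalance, and the limit removes it (Lemma A.2).

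**From moments to lower bounds.** After balancing, the low-order conditional moments are controlled by the rare large responses (Lemma A.3). The spectral lower bounds follow from [6], and the low-degree bounds from a Hermite expansion.

## 5 Discussion

**Structured gates.** Apart from Proposition 3.4, our gates come from duality, and they are not of the linear softmax form. The worst-case threshold within that family remains open.

**Noise and signal prior.** All lower bounds hold for noisy links, but the matching upper bounds are proved only without noise. We also take exactly orthonormal signals, whereas the independent signals of [1] are orthogonal only in the limit.

**Strength of the computational bounds.** We do not know whether the exponent $\sqrt\ell$ in Theorem 3.6 is optimal. Lattice methods circumvent low-degree barriers in some noiseless problems [21], and our results do not exclude them. A reduction from a standard hardness assumption would therefore be of interest.

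---

**Organization of the appendices.** Appendix A develops the balancing construction. Appendix B turns conditional moments into statements about estimators and tests. Appendices C and D prove the theorems.

We use Gaussian hypercontractivity in two forms [22, Chapters 9 and 11]. A polynomial $P$ of degree at most $k$ in independent standard Gaussians satisfies $\|P\|_2\le e^k\|P\|_1$ and $\mathbb EP^4\le9^k\|P\|_2^4$.

## A Balancing a gate

For a polynomial $P$ on $\mathbb R^\ell$, define
$$\Lambda_v(P)=\sum_{j=1}^\ell\mathbb E[\pi_j(g)P(g)\mid g_j=v].$$
The density of $V$ relative to $\mathcal N(0,1)$ is $\Lambda_v(1)$, and $\mathbb E[P(g)\mid V=v]=\Lambda_v(P)/\Lambda_v(1)$.

Let $\mathcal P_k$ be the space of symmetric polynomials of degree at most $k$, including the constants. With independent $G,G'\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,I_{\ell-2})$, put
$$P_v=P(v,G,W),\qquad\bar P=\mathbb E[P(G',G,W)\mid W].$$

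An *exchange* is a bounded measurable function $u(v,z;w)$ on $\mathbb R\times\mathbb R\times\mathbb R^{\ell-2}$ that is antisymmetric in $(v,z)$ and symmetric in the coordinates of $w$. Adding it to a symmetric gate $\pi^0$ gives
$$\pi_j(g)=\pi_j^0(g)+\frac1{\ell(\ell-1)}\sum_{l\ne j}u(g_j,g_l;g_{-jl}),\tag{A.1}$$
where $g_{-jl}$ omits coordinates $j$ and $l$. These numbers sum to one, and $|\pi_j-\pi_j^0|\le\sup|u|/\ell$. If they are nonnegative, they form a symmetric gate. Writing $\Lambda^0$ for the functional of $\pi^0$, we have for $P\in\mathcal P_k$
$$\Lambda_v(P)=\Lambda_v^0(P)+\mathbb E[u(v,G;W)P_v].\tag{A.2}$$

### A.1 Dependence on two coordinates

**Lemma A.1.** *Let $1\le k\le\ell/4$ and $t\ge1$. Then $P\mapsto\|\bar P\|_1$ is a norm on $\mathcal P_k$, and every $P\in\mathcal P_k$ satisfies the following.*

*(a) If $|v|\le t$, then $\|P_v-\bar P\|_2\le\kappa(k,t)\|\bar P\|_1$, where*
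$$\kappa(k,t)=\ell^{-1/2}\big(150(2+t^2/k)\big)^{k/2}.$$

*(b) If $k\le c\sqrt\ell$ and $|v|\le1$, then $\|P_v-\bar P\|_1\le Ck\ell^{-1/2}\|\bar P\|_1$.*

*Proof.* (a) Expand $P(v,z,w)=\sum_{r,s}h_r(v)h_s(z)P_{rs}(w)$, so that $P_{00}=\bar P$. Each Hermite monomial of $P$ involves at most $k$ coordinates. By symmetry, the monomials involving a given coordinate carry at most a fraction $k/\ell$ of $\|P\|_2^2$. Hence $\|\bar P\|_2^2\ge\|P\|_2^2/2$, which proves the claim about the norm, and
$$\sum_{(r,s)\ne(0,0)}\|P_{rs}\|_2^2\le\frac{4k}\ell\|\bar P\|_2^2.$$
Cauchy–Schwarz and hypercontractivity give
$$\|P_v-\bar P\|_2^2\le\frac{4k}\ell\,e^{2k}\|\bar P\|_1^2\sum_{r\le k}h_r(v)^2.$$
Mehler's formula states that $\sum_r\rho^rh_r(v)^2=(1-\rho^2)^{-1/2}e^{\rho v^2/(1+\rho)}$. Taking $\rho=(2+t^2/k)^{-1}$ bounds $\sum_{r\le k}h_r(v)^2$ by $1.2\,e^k(2+t^2/k)^k$. Since $5ke^{3k}\le150^k$, part (a) follows.

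(b) We first bound the gradient by a rotation argument, as in [23]. For independent standard Gaussian vectors $g,g'$, the function $F(\theta)=P(g\cos\theta+g'\sin\theta)$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality in $L^1$ gives $\int_0^{2\pi}|F'|\le k\int_0^{2\pi}|F|$. Taking expectations yields $\mathbb E|\langle\nabla P(g),g'\rangle|\le k\|P\|_1$, so $\mathbb E\|\nabla P\|\le2k\|P\|_1$. By symmetry and Cauchy–Schwarz,
$$\mathbb E|\partial_1P|=\mathbb E|\partial_2P|\le2k\ell^{-1/2}\|P\|_1.$$

A univariate polynomial $f$ satisfies
$$\mathbb E|f(G)-f(0)|\le\int|f'(s)|\,\mathbb P(G>|s|)\,ds\le C\,\mathbb E|f'(G)|,$$
and also $|f(v)-f(0)|\le C\,\mathbb E|f'(G)|$ for $|v|\le1$. Apply these bounds in the first two coordinates. They show that $P_v$, $P(G',G,W)$ and $\bar P$ lie within $Ck\ell^{-1/2}\|P\|_1$ of one another in $L^1$. For small $c$ this also gives $\|P\|_1\le2\|\bar P\|_1$, which proves (b). ∎

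### A.2 Exact cancellation

**Lemma A.2 (Balancing).** *Let $1\le k\le\ell/4$ and $t\ge1$. Let $\mathcal P$ be either $\mathcal P_k$ or its subspace of polynomials that are even in each coordinate. Suppose that $\|P_v-\bar P\|_1\le\|\bar P\|_1/12$ for all $P\in\mathcal P$ and $|v|\le t$. Let $(R_v)_{|v|\le t}$ be a measurable family of linear functionals on $\mathcal P$ with $|R_v(P)|\le b\|\bar P\|_1$.*

*Then there is an exchange $u$, supported on $\{|v|,|z|\le t\}$ and bounded by $12b$, such that for every $P\in\mathcal P$ the quantity*
$$R_v(P)+\mathbb E[u(v,G;W)P_v]$$
*is constant in $v\in[-t,t]$. In the even case, if $R_v=R_{-v}$, then $u$ can be taken even in every coordinate.*

*Proof.* Equip $\mathcal P$ with the norm $\|\bar P\|_1$. Its dual has finite dimension, so the dual unit ball lies in a polytope whose vertices have norm at most $2$. By the Hahn–Banach theorem, each vertex has the form $P\mapsto\mathbb E[f(W)\bar P]$ with $|f|\le2$. Averaging makes $f$ symmetric, and also even in the even case. Triangulating the polytope and taking convex combinations, we obtain a measurable $f(v,w)$ with
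$$|f|\le2b,\qquad\mathbb E[f(v,W)\bar P]=-R_v(P).$$
Define the exchange
$$u_1(v,z;w)=\frac{f(v,w)-f(z,w)}{1-\tau(t)}\,\mathbf 1\{|v|,|z|\le t\}.$$
Since $\tau(t)<1/3$, we have $|u_1|\le6b$. For $|v|\le t$,
$$R_v(P)+\mathbb E[u_1(v,G;W)P_v]=-\mathbb E\big[f(G,W)\bar P\,\big|\,|G|\le t\big]+R_v'(P),$$
where $R'_v(P)=\mathbb E[u_1(v,G;W)(P_v-\bar P)]$. The first term on the right does not depend on $v$, and $|R'_v(P)|\le(b/2)\|\bar P\|_1$.

Repeat the step with $R'$ in place of $R$, and so on. The resulting exchanges have a uniformly convergent sum $u$ with $|u|\le12b$, and the part that depends on $v$ tends to zero. In the even case, each step preserves the stated evenness. ∎

We apply the lemma to two base gates. The first is the uniform gate. The second, $\pi^{(t)}$, is uniform on $\{j:|g_j|\le t\}$, and picks a coordinate of smallest absolute value uniformly if this set is empty.

For $|v|\le t$, both satisfy $\Lambda^0_v(P)=\mathbb E[\omega P_v]$. Here $\omega=1$ for the uniform gate. For $\pi^{(t)}$ we have $\omega=\ell/N$, where $N-1$ counts the coordinates of $(G,W)$ in $[-t,t]$. Thus
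$$\Lambda_v^0(P)=\mathbb E[\omega\bar P]+R_v^0(P),\qquad R_v^0(P)=\mathbb E[\omega(P_v-\bar P)],$$
and the first term does not depend on $v$. We have $\omega\le\ell$, and Hoeffding's inequality gives $\mathbb P(\omega>2)\le e^{-2c\ell}$ for $t\ge1$. Therefore
$$|R_v^0(P)|\le2\|P_v-\bar P\|_1+\ell e^{-c\ell}\|P_v-\bar P\|_2.\tag{A.3}$$

**Lemma A.3.** *Let $\mathbb EP(g)=0$ and $t\le t_1$. Suppose that $\mathbb E[P\mid V]$ is constant on $\{|V|\le t\}$ and zero on $\{t<|V|\le t_1\}$, and that $\mathbb P(|V|>t)\le1/2$. Then*
$$\mathbb E\big[\mathbb E[P\mid V]^2\big]\le2\,\mathbb E[P^2;|V|>t_1].$$

*Proof.* The constant $c_0$ satisfies $c_0\mathbb P(|V|\le t)=-\mathbb E[P;|V|>t_1]$. Since $\mathbb P(|V|>t_1)\le\mathbb P(|V|\le t)$, Cauchy–Schwarz gives $c_0^2\,\mathbb P(|V|\le t)\le\mathbb E[P^2;|V|>t_1]$. Jensen's inequality bounds the contribution of $\{|V|>t_1\}$ by the same quantity. ∎

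## B From conditional moments to estimators and tests

### B.1 Spectral estimators

**Lemma B.1.** *Let (A1)–(A3) hold with a noiseless link. Suppose that $p=\mathbb P(|V|>t)>0$ and $\mathbb E[S\mid|V|>t]\ge1$. Then $\mathcal T(y)=\mathbf 1\{|y|>t\}$ achieves weak recovery for $\delta>9\ell^2/p$.*

*Proof.* Let $n'$ rows be retained, so that $n'/n\to p$. Write them as $[A_\parallel,A_\perp]$ in a basis whose first $\ell$ vectors are the signals. The block $A_\perp$ is standard Gaussian and independent of the selection, so $\|A_\perp\|/\sqrt{n'}\to1+(p\delta)^{-1/2}$.

The matrix $A_\parallel^\top A_\parallel/n'$ converges to a matrix of trace at least $\ell+1$. Hence the limit of $\|A_\parallel\|/\sqrt{n'}$ is at least $\sqrt{1+1/\ell}\ge1+1/(3\ell)$. Since $v_1(D)$ is a top right singular vector of the retained matrix,
$$\|A_\parallel\|\le\|A_\parallel\|\,\|X^\top v_1(D)\|+\|A_\perp\|.$$
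So $\|X^\top v_1(D)\|\ge1-\|A_\perp\|/\|A_\parallel\|$, and the right side has a positive limit. ∎

For the converse we use a result of Kovačević, Zhang and Mondelli. It applies under (A1)–(A3), because the noise and the randomness of the label can be encoded in one uniform variable. Put $Z=\mathcal T(Y)$ and, for $s>\operatorname{ess\,sup}Z>0$,
$$\psi(s)=s\Big(\frac1\delta+\mathbb E\frac Z{s-Z}\Big),\qquad M(s)=\mathbb E\frac{sZ\,gg^\top}{s-Z}.$$
Let $\bar s$ be the minimum point of the convex function $\psi$, possibly the left endpoint of its domain.

**Fact B.2** ([6, Theorems 4.1 and 4.2]). *Each of the top $\ell$ eigenvectors of $D$ either is asymptotically orthogonal to all signals, or corresponds to a root $s>\bar s$ of $\det(\psi(s)I-M(s))=0$. If the kernel at this root is one-dimensional, the limiting squared overlaps with the signals are proportional to the squared entries of a kernel vector.*

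*Proof of Proposition 3.4.* Let $p=\mathbb P(|G|<1)\approx0.68$. Label 2 is chosen whenever $U_1U_2>0$ and $|U_1|\ge|U_2|$, an event of probability $(p^2+(1-p)^2)/2>1/4$. Label 1 has probability at least $2p(1-p)>1/4$.

The product $U_2\pi_2(g)$ is symmetric in $(g_1,g_2)$, as in the Metropolis rule. For bounded $\varphi$, we therefore have
$$\mathbb E[U_2\varphi(V)]=\mathbb E[U_2\varphi(g_1)]+\mathbb E[U_2\pi_2(g)(\varphi(g_2)-\varphi(g_1))]=0.$$
Thus $\mathbb E[g_2^2\mid V]=1$. Flipping the sign of the unselected coordinate gives $\mathbb E[g_1g_2\mid V]=0$.

It follows that $\psi(s)I-M(s)$ is diagonal, with second entry $s/\delta>0$. At any root its kernel is spanned by the first basis vector, and Fact B.2 finishes the proof. ∎

### B.2 Low-degree tests

Let $C_r(Y)=\mathbb E[H_r(g)\mid Y]$. The responses are independent of $X$, and $\mathbb E[H_r(a)\mid X,Y]=X^{\otimes r}C_r(Y)$. Let $X'$ be an independent copy of $X$, and put
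$$Q=X^\top X',\qquad\Phi_r(Q)=\mathbb E_Y\langle C_r(Y),Q^{\otimes r}C_r(Y)\rangle.$$
Expanding in the Hermite basis of $A$ for each fixed $y$ gives
$$\mathsf{Adv}_L^2=\mathbb E_Q\sum_{r_1+\dots+r_n\le L}\ \prod_{i=1}^n\Phi_{r_i}(Q).$$
Since $\Phi_0=1$, any choice of $s=s(Q)\in(0,1]$ yields
$$\mathsf{Adv}_L^2\le\mathbb E_Q\Big[s^{-L}\exp\Big(n\sum_{r\ge1}s^r|\Phi_r(Q)|\Big)\Big].\tag{B.1}$$

For a symmetric gate, $C_r(Y)$ is invariant under permutations of the $\ell$ coordinates. The dimension of the space of such symmetric tensors is at most the number of partitions of $r$, hence at most $2^r$. In an orthonormal basis of this space, each coordinate of $C_r(Y)$ equals $\mathbb E[P\mid Y]$ for some $P\in\mathcal P_r$ with $\|P\|_2=1$, and $P$ has mean zero if $r\ge1$. In particular,
$$|\Phi_r(Q)|\le\|Q\|^r\,\mathbb E\|C_r(Y)\|_F^2\le(2\|Q\|)^r.\tag{B.2}$$

**Lemma B.3.** *Let (A1)–(A3) hold. A symmetric even gate hides the signals below $1/\lambda$, where $\lambda=\ell^{-2}\,\mathbb E[\mathbb E[S\mid V]^2]$.*

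*Proof.* Let $\delta\lambda<1$. Of any two coordinates, at least one is unselected, and flipping its sign shows that $\mathbb E[gg^\top\mid V]$ is diagonal. Symmetry and Jensen's inequality then give, for every link,
$$\mathbb E[gg^\top\mid Y]=(1+\chi(Y))I_\ell,\qquad\chi(Y)=\frac{\mathbb E[S\mid Y]}\ell,\qquad\mathbb E\chi(Y)^2\le\lambda.\tag{B.3}$$

*Spectral estimators.* Suppose that Fact B.2 has a root $s>\bar s$, and let $\Gamma=Z/(s-Z)$. By (B.3), the root equation reads $\mathbb E[\Gamma\chi(Y)]=1/\delta$. Also $\psi'(s)=1/\delta-\mathbb E\Gamma^2\ge0$. Cauchy–Schwarz gives $1/\delta\le\sqrt{\lambda/\delta}$, which contradicts $\delta\lambda<1$. So every spectral estimator fails.

*Tests.* For an even link, the symmetry $g\mapsto-g$ gives $\Phi_1=0$. By (B.3), $|\Phi_2(Q)|\le\lambda\|Q\|_F^2/2$. Choose $\rho\in(0,1/4]$ and $\zeta>0$ with $\delta(\lambda+32\rho)<1-\zeta$, and take $s=\min\{1,\rho/\|Q\|_F\}$. By (B.2), for large $d$,
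$$n\sum_{r\ge1}s^r|\Phi_r(Q)|\le n\Big(\frac\lambda2+16\rho\Big)s^2\|Q\|_F^2\le(1-\zeta)\frac d2\|Q\|_F^2.$$

The matrix $Q$ is distributed as an $\ell\times\ell$ block of a Haar orthogonal matrix. Its density on $\{\|Q\|<1\}$ is proportional to $\det(I-Q^\top Q)^{(d-2\ell-1)/2}$ [24, Chapter 7]. Integrating over $\|Q\|_F\le d^{-1/2}$ bounds the normalizing factor, so the density is at most $C_\ell\,d^{\ell^2/2}e^{-d\|Q\|_F^2/2}$.

The region $\|Q\|_F\le\rho$ therefore contributes $O(1)$ to (B.1). The rest contributes at most $C_\ell\,d^{\ell^2/2}(\sqrt\ell/\rho)^Le^{-\zeta\rho^2d/2}$. This tends to zero for $L\le c'd$ with $c'$ small. ∎

**Lemma B.4.** *Let (A1)–(A2) hold. Fix $0<\beta<\beta'<1$, and let $\ell\le d^\beta$ and $\rho=d^{-(1-\beta')/2}$. Consider a symmetric gate for which $\mathbb E[P\mid V]$ is constant on $\{|V|\le t\}$ for every $P\in\mathcal P_k$. If $p=\mathbb P(|V|>t)\le1/2$, then for every link*
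$$\mathsf{Adv}_{d^\beta}^2\le(1+o(1))\exp\Big(n\big[4\cdot6^k\sqrt p+2(2\rho)^{k+1}\big]\Big).$$

*Proof.* Let $P\in\mathcal P_k$ have mean zero and $\|P\|_2=1$. Jensen's inequality, Lemma A.3 with $t_1=t$, and hypercontractivity give
$$\mathbb E\big[\mathbb E[P\mid Y]^2\big]\le2\,\mathbb E[P^2;|V|>t]\le2\cdot3^k\sqrt p.$$
Hence $\sum_{r=1}^k\mathbb E\|C_r\|_F^2\le4\cdot6^k\sqrt p$.

Take $s=\min\{1,\rho/\|Q\|\}$ in (B.1). By (B.2), the exponential there is at most the one in the statement once $\rho\le1/4$. A union bound over two $1/4$-nets of the unit sphere of $\mathbb R^\ell$ gives $\mathbb P(\|Q\|>\rho)\le2\cdot9^{2\ell}e^{-d\rho^2/8}$. For $L=d^\beta$, it follows that
$$\mathbb E\,s^{-L}\le1+2\rho^{-L}\,9^{2\ell}e^{-d^{\beta'}/8}=1+o(1).\qquad∎$$

## C Fixed number of signals (proofs of Theorems 3.1 and 3.2)

### C.1 Upper bounds

For Theorem 3.1(i), take $t=\sqrt{\ell+1}$. If $|V|>t$, then $S\ge V^2-\ell>1$. Whatever the gate, $|V|>t$ holds when all $|g_j|>t$, so $p\ge\tau(t)^\ell$. Lemma B.1 gives the claim.

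Now let the gate be $\varepsilon$-uniform. For a symmetric polynomial $P$, we have $\pi_jP\ge(P-\varepsilon|P|)/\ell$, and hence
$$\mathbb E[P;|V|>t]\ge\mathbb E\big[P-\varepsilon|P|;\,|g_1|>t\big].\tag{C.1}$$
Take $P=S$ and $t^2=m\sqrt{2\ell}$ with $m=m_\varepsilon+\eta/2$. The function $x\mapsto x-\varepsilon|x|$ is increasing and Lipschitz. By the central limit theorem, the right side of (C.1) is at least
$$\tau(t)\sqrt{2\ell}\,\big(m-\varepsilon\,\mathbb E|m+G|-o(1)\big)\ge2\tau(t)$$
for large $\ell$. Since $(1-\varepsilon)\tau(t)\le p\le2\tau(t)$, Lemma B.1 applies. It gives weak recovery above $9\ell^2/((1-\varepsilon)\tau(t))=\exp((m+o(1))\sqrt{\ell/2})$, which proves Theorem 3.2(i).

### C.2 Lower bounds

Put $t^2=10\log\ell$, so that $\tau(t)\le\ell^{-5}$. For each theorem we choose a base gate, a cutoff $t_1>t$, and an *outer* exchange $u^{\rm out}$. This exchange is specified for $t<|v|\le t_1$ and $|z|\le t$, extended by antisymmetry, and zero elsewhere. It will enforce
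$$\Lambda_v(S)=0\qquad\text{for }t<|v|\le t_1.\tag{C.2}$$
An *inner* exchange then balances the interval $[-t,t]$.

**Outer exchange for Theorem 3.1.** Use the base gate $\pi^{(t)}$, the cutoff $t_1=\sqrt{\ell-3}$, and
$$u^{\rm out}(v,z;w)=\theta(v)\,\mathbf 1\{|z|\le1,\ \|w\|\le1\}.$$
For $t<|v|\le t_1$, the base gate selects $v$ only when every other coordinate is at least as large in absolute value. On that event $S>0$. By Cauchy–Schwarz, for large $\ell$,
$$0\le\Lambda_v^0(S)\le\ell\,\|S_v\|_2\,\tau(t)^{(\ell-1)/2}\le\ell^{-\ell}.$$
On the event $\{|G|\le1,\|W\|\le1\}$ we have $S_v\le-1$. This event has probability at least $\mathbb P(|G|\le\ell^{-1/2})^{\ell-1}\ge\ell^{-\ell}$. By (A.2), the linear equation (C.2) has a solution $\theta(v)\in[0,1]$.

**Outer exchange for Theorem 3.2.** Use the uniform base gate and $t_1^2=m\sqrt{2\ell}$ with $m=m_\varepsilon-\eta/2$. Put $S^\circ(v,w)=v^2+\|w\|^2-(\ell-1)$ and
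$$u^{\rm out}(v,z;w)=-\theta(v)\operatorname{sign}S^\circ(v,w).$$
By (A.2), $\Lambda_v(S)=v^2-1-\theta(v)J(v)$, where
$$J(v)=\mathbb E\big[S_v\operatorname{sign}S^\circ(v,W);\,|G|\le t\big]\ge(1-\tau(t))\,\mathbb E|S^\circ(v,W)|-1.$$
Write $\mu=v^2/\sqrt{2\ell}\le m$. The central limit theorem, in Wasserstein-1 distance, gives $J(v)\ge\sqrt{2\ell}\,(\mathbb E|\mu+G|-o(1))$ uniformly in $v$. Moreover,
$$\varepsilon\,\mathbb E|\mu+G|-\mu\ge\varepsilon\,\mathbb E|m+G|-m>0.$$
For large $\ell$, the choice $\theta(v)=(v^2-1)/J(v)$ therefore lies in $[0,\varepsilon]$ and gives (C.2).

**Inner exchange.** In both cases $\theta$ is measurable and even, and $|u^{\rm out}|\le1$. Apply Lemma A.2 to the even subspace of $\mathcal P_2$, which is spanned by $1$ and $S$, with
$$R_v(P)=R_v^0(P)+\mathbb E[u^{\rm out}(v,G;W)P_v].$$
By Lemma A.1(a), its first hypothesis holds for large $\ell$, since $\kappa(2,t)=O(\ell^{-1/2}\log\ell)$. For $|v|\le t$, the last term above involves only the event $|G|>t$, so its absolute value is at most
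$$\sqrt{\tau(t)}\,\|P_v\|_2\le\ell^{-5/2}(e^2+\kappa(2,t))\|\bar P\|_1.$$
Together with (A.3), this allows $b=O(\ell^{-1/2}\log\ell)$. Let $u^{\rm in}$ be the resulting exchange, and add $u^{\rm in}+u^{\rm out}$ to the base gate. The two exchanges have disjoint supports.

For Theorem 3.2, their sum is bounded by $\varepsilon$ for large $\ell$, so (A.1) is an $\varepsilon$-uniform gate.

For Theorem 3.1, their sum is bounded by $1$. A coordinate with $|g_j|\le t$ has base probability at least $1/\ell$, and a coordinate with $|g_j|>t$ receives only nonnegative corrections. So (A.1) is again a gate. With probability at least $1-\ell^{-4}$, all coordinates lie in $[-t,t]$, and then $|\ell\pi_j-1|\le12b$ for every $j$. This gives the stated distance from the uniform gate.

**Conclusion.** Both gates are symmetric and even. The inner exchange preserves (C.2) and makes $\Lambda_v(1)$ and $\Lambda_v(S)$ constant on $[-t,t]$. Also $\mathbb P(|V|>t)\le\ell\tau(t)\le1/2$. By Lemma A.3, the quantity $\lambda$ of Lemma B.3 satisfies
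$$\lambda\le2\ell^{-2}\,\mathbb E[S^2;|V|>t_1].$$

For Theorem 3.1, the event $|V|>t_1$ requires all $|g_j|>t_1$. Since $\mathbb E[G^4\mid|G|>t_1]\le C\ell^2$, we obtain $\lambda\le C\ell^2\tau(t_1)^\ell$.

For Theorem 3.2, $\mathbb E[S^2;|V|>t_1]\le2\,\mathbb E[S^2;|g_1|>t_1]$, so $\lambda\le\exp(-(m-o(1))\sqrt{\ell/2})$.

Lemma B.3 now proves both lower bounds. The last formula of Theorem 3.1 follows from $-\log\tau(\sqrt{\ell+O(1)})=\ell/2+\frac12\log\ell+O(1)$. ∎

## D Growing number of signals (proofs of Theorems 3.5 and 3.6)

### D.1 Proof of Theorem 3.5(i)

Let $k$ be the largest integer with $(300+600\log d)^k\le\varepsilon^2\ell/144$, and put $t^2=4k\log d$. Since $K\to\infty$, we have $k=(1-o(1))K$ and $1\le k\le\ell/4$. By the choice of $k$, we also have $\kappa(k,t)\le\varepsilon/12$.

Start from the uniform gate. Lemma A.1(a) gives $|R^0_v(P)|\le\|P_v-\bar P\|_1\le(\varepsilon/12)\|\bar P\|_1$ on $\mathcal P_k$. Lemma A.2 thus produces a symmetric $\varepsilon$-uniform gate to which Lemma B.4 applies. The exchange vanishes for $|v|>t$, so $p=\tau(t)\le d^{-2k}$.

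Take $\beta'=\beta+\eta/2$. The square bracket in Lemma B.4 is at most $d^{-(1-\beta'-o(1))K/2}$, and its product with $n$ tends to zero. Since $\mathsf{Adv}_L\ge1$ always, the claim follows. ∎

### D.2 Proof of Theorem 3.6

Take $t=1$, the base gate $\pi^{(1)}$, and $k=\lfloor c_0\sqrt\ell\rfloor$. If $c_0$ is a small enough absolute constant, Lemma A.1(b) gives $\|P_v-\bar P\|_1\le\|\bar P\|_1/48$ for $P\in\mathcal P_k$ and $|v|\le1$. By (A.3) and Lemma A.1(a),
$$|R_v^0(P)|\le\Big(\frac1{24}+\ell e^{-c\ell}\,450^{k/2}\Big)\|\bar P\|_1\le\frac1{12}\|\bar P\|_1$$
for large $\ell$. Lemma A.2 supplies an exchange bounded by $1$. It affects only coordinates in $[-1,1]$, whose base probabilities are at least $1/\ell$, so (A.1) is a gate.

For this gate $p=\tau(1)^\ell\le3^{-\ell}$. With $\beta'=(1+\beta)/2$, the square bracket in Lemma B.4 is eventually at most
$$e^{-\ell/2}+d^{-(1-\beta)c_0\sqrt\ell/5}.$$
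Its product with $n$ tends to zero if $c(\beta)$ is small enough. ∎

### D.3 Proof of Theorem 3.5(ii)

Put $B=\log d/\log\log d$, and let $k$ be the smallest positive even integer with $B^k\ge8(1+\varepsilon^2\ell)$. Then $k\le(1+o(1))K+3$. Set $t^2=4kB$ and $\tau=\tau(t)$, so that $\tau\ge e^{-t^2}=d^{-o(k)}$.

**A moment that no such gate cancels.** The zeros of $h_k$ lie in $[-2\sqrt k,2\sqrt k]$, and $t\ge4\sqrt k$ for large $d$. For $|v|>t$, it follows that
$$h_k(v)\ge\frac{(|v|/2)^k}{\sqrt{k!}}\ge B^{k/2}.$$
Apply (C.1) to $P=\sum_jh_k(g_j)$. Given $g_1=v$ with $|v|>t$, we have $\mathbb EP=h_k(v)$ and $\mathbb E|P|\le h_k(v)+\sqrt\ell$. Hence
$$\mathbb E[P;|V|>t]\ge\tau\big(\tfrac12B^{k/2}-\varepsilon\sqrt\ell\big)\ge\tau.$$

Condition on $X$, and view $F=\mathbb E[\mathbf 1\{|Y|>t\}H_k(a)]$ as a $d\times d^{k-1}$ matrix. Its columns lie in the span of the signals. Its inner product with $\sum_j(x_j^*)^{\otimes k}$ is at least $\tau$. Therefore
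$$\|F\|_F^2\ge\frac{\tau^2}\ell,\qquad\|FF^\top\|\ge\frac{\|F\|_F^2}\ell\ge\frac{\tau^2}{\ell^2}.\tag{D.1}$$
Under $\mathbb Q$, the corresponding matrix is zero.

**The algorithm.** Compute empirical versions $\hat F_1,\hat F_2$ of $F$ on the two halves of the sample, and form $\hat M=\hat F_1\hat F_2^\top$. Reject $\mathbb Q$ if $\|\hat M\|\ge\tau^2/(2\ell^2)$, and let $\hat x$ be a top left singular vector of $\hat M$. Since $d^k\le n^2$, the running time is polynomial in $n$.

Under either law the covariates are standard Gaussian, so $\operatorname{Var}\langle\hat F_i,E\rangle\le C\|E\|_F^2/n$ for every fixed tensor $E$. Summing over entries gives
$$\mathbb E\|(\hat F_i-F)E^\top\|_F^2\le\frac{Cd\|E\|_F^2}n,\qquad\mathbb E\|\hat F_i-F\|_F^2\le\frac{Cd^k}n.$$
Write $\hat M-FF^\top=(\hat F_1-F)\hat F_2^\top+F(\hat F_2-F)^\top$. Independence of the two halves yields
$$\mathbb E\|\hat M-FF^\top\|_F^2\le C\Big(\frac{d\|F\|_F^2}n+\frac{d^{k+1}}{n^2}\Big).$$

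The assumption on $n$ ensures that both $d\ell^3/(n\tau^2)$ and $d^{(k+1)/2}\ell^2/(n\tau^2)$ tend to zero. Under $\mathbb Q$, this gives $\|\hat M\|=o(\tau^2/\ell^2)$ in probability. Under $\mathbb P$, together with (D.1), it gives $\|\hat M-FF^\top\|=o(\|FF^\top\|)$ in probability. So the test has vanishing error. Finally, $(I-XX^\top)F=0$ implies
$$\|(I-XX^\top)\hat x\|\le\frac{\|\hat M-FF^\top\|}{\|\hat M\|}\to0$$
in probability under $\mathbb P$. ∎
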